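# Matching compliers is not free: minimax rates and experimental design with semi-IVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under monotonicity, two semi-instrumental variables (semi-IVs), each excluded from one potential outcome, identify marginal treatment effects (MTEs) as a fully excluded instrument does. This paper asks whether they estimate treatment effects as accurately. I assume a binary treatment, a bounded outcome, smooth direct effects, and an unknown Lipschitz propensity score with strong relevance and common support. The researcher may target any convex combination of MTEs. With full exclusion, a Wald ratio converges at rate $n^{-1/2}$. With semi-IVs, and no restriction on how outcomes vary with the resistance to treatment, the minimax rate is $n^{-1/3}$ when the semi-IVs are i.i.d. with a density bounded above and below. It is $n^{-2/5}$ under the best deterministic or independently randomized assignment. A nonadaptive experiment that randomizes the semi-IVs by cluster attains $n^{-1/2}\log n$. I also derive the first two rates when marginal treatment responses are Hölder of order $\alpha\in[0,1]$ in the resistance. They reach $n^{-1/2}$ exactly at $\alpha=1$ and $\alpha=1/2$, respectively.

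**Keywords:** semi-instrumental variable, marginal treatment effect, minimax rate, experimental design, cluster randomization.

## 1 Introduction

An instrumental variable (IV) has two attractions. Under monotonicity, it identifies an average treatment effect for compliers (Imbens and Angrist, 1994). That average is also easy to estimate: a Wald ratio converges at rate $n^{-1/2}$, however irregular the relation between outcomes and unobservables may be.

Bruneel-Zupanc (2023) shows that the first attraction survives a much weaker exclusion restriction. Suppose that $Z_0$ is excluded from the treated outcome and $Z_1$ from the untreated outcome, as with two sector-specific prices. A shift in $Z_0$ reveals the treated outcome of its compliers, and a shift in $Z_1$ reveals the untreated outcome of its own. If the two shifts move the propensity score over the same range, the compliers coincide and a treatment effect follows. The costs he lists are a second variable, continuous variation, and joint monotonicity. In his simulations with homogeneous effects, his best estimator loses almost no precision by treating valid IVs as semi-IVs.

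Does the second attraction survive as well? Is there *some* average treatment effect that semi-IVs estimate at the rate of a Wald ratio?

To give semi-IVs their best chance, I let the researcher target any convex combination of marginal treatment effects (MTEs), even with weights chosen after seeing the data. The outcome is bounded and the direct effects of the semi-IVs are smooth. The propensity score is unknown and Lipschitz, and satisfies relevance and common support conditions. Mean potential outcomes are Hölder of order $\alpha\in[0,1]$ in the resistance to treatment, where $\alpha=0$ imposes nothing. The answer depends on how the semi-IVs are assigned.

| Source of variation | Rate at $\alpha=0$ | Rate at general $\alpha$ |
|---|---|---|
| Fully excluded IVs | $n^{-1/2}$ | $n^{-1/2}$ |
| Semi-IVs, i.i.d. with density bounded above and below | $n^{-1/3}$ | $n^{-\frac{1+\alpha}{3+\alpha}}$ |
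| Semi-IVs, best deterministic or independent assignment | $n^{-2/5}$ | $\max\{n^{-\frac{2+2\alpha}{5+2\alpha}},\,n^{-1/2}\}$ |
| Semi-IVs, randomized by cluster (upper bound) | $n^{-1/2}\log n$ | $n^{-1/2}\log n$ |

The two middle rows are exact minimax rates. Their lower bounds hold even for deciding whether all MTEs are positive or all are negative.

The loss comes from matching compliers. As $Z_0$ varies, the pair $(\mathbb E[D|Z],\mathbb E[DY|Z])$ traces a curve whose slope is the mean treated outcome at the margin. Varying $Z_1$ traces a second curve for the untreated outcome. Pooling nearby observations gives a point off the curve whenever the curve bends, and the error depends on whether the first stage lingers near its crests or its troughs. With an IV, one shift traces both curves, so this only changes the weights on the treatment effects. With semi-IVs, two different shifts trace them, and the discrepancy looks like a treatment effect.

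This also explains the role of the design. Concentrating the sample on two lines makes the bends easier to measure. Concentrating it on a few points destroys the match, because one does not know which points have equal propensity scores. Cluster randomization escapes this trade-off by measuring a random sample of bends precisely. When $\alpha<1/2$, clustering therefore improves the rate of convergence.

**Related Literature.** The model is that of Bruneel-Zupanc (2023), which extends Heckman and Vytlacil (2005). He gives identification results and estimators, and I am not aware of minimax bounds for his model. He also leaves open whether his two-stage least squares (2SLS) estimand is a convex combination of local effects. Proposition 1 gives a negative answer in the general model. The emphasis on nonnegative weights follows Blandhol et al. (2022). Kennedy, Lorch and Small (2019) and Zeng et al. (2025) study estimation with continuous instruments under full exclusion.

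The estimands used below resemble quadratic functionals, whose rates have similar elbows (Bickel and Ritov, 1988). My Hellinger bound is a variant of those of Birgé and Massart (1995) and Robins et al. (2009). The additional difficulty here is to cover every convex combination of MTEs and every independent design at once. One step averages over directions, as in Kaufman (1968).

It is known that a random design can outperform a regular grid in variance estimation (Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). Here, for $\alpha<1/2$, dependent assignments outperform all independent ones. The clustered design borrows from randomized quadrature (Bakhvalov, 1959) and multilevel Monte Carlo (Heinrich, 1998; Giles, 2008).

**Outline.** Section 2 presents the framework and Section 3 the results. Section 4 constructs the estimators and designs. Section 5 proves the lower bounds, using a lemma proved in the Appendix.

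## 2 Framework

### 2.1 The semi-IV model

**Outcomes and selection.** The semi-IVs are $Z=(Z_0,Z_1)\in[0,1]^2$, oriented so that both encourage treatment. Treatment and outcome are

$$D=1\{V\le P(Z)\},\qquad Y=D\,Y_1(Z_1)+(1-D)\,Y_0(Z_0),$$

where the resistance to treatment $V$ is uniform on $[0,1]$. This selection rule expresses monotonicity (Vytlacil, 2002). The primitives $(V,Y_0(\cdot),Y_1(\cdot))$ are i.i.d. across $n$ individuals and independent of their assignments $(Z^1,\dots,Z^n)$. We observe $(Y,D,Z)$ for each individual.

**Treatment parameters.** The marginal treatment responses are $m_d(v,z_d)=\mathbb E[Y_d(z_d)|V=v]$, and $\mathrm{MTE}(v,z)=m_1(v,z_1)-m_0(v,z_0)$. They are linked to the data by

$$\mathbb E[DY|Z=z]=\int_0^{P(z)}m_1(v,z_1)\,dv,\qquad \mathbb E[(1-D)Y|Z=z]=\int_{P(z)}^1m_0(v,z_0)\,dv. \tag{1}$$

For $\alpha\in[0,1]$, let $\mathcal M_\alpha$ be the set of models that satisfy the following assumption. The numerical constants are fixed for concreteness.

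**Assumption 1.**

- **A1.1** (Bounded outcomes) $Y_d(z_d)\in[0,1]$.
- **A1.2** (Lipschitz first stage and relevance) All difference quotients of $P$ in either argument lie in $[1/8,1/2]$.
- **A1.3** (Common support) For $t\in[1/3,2/3]$, $P(0,t)$ and $P(t,0)$ are at most $0.45$, while $P(1,t)$ and $P(t,1)$ are at least $0.55$.
- **A1.4** (Smooth direct effects) The first two derivatives of $m_d(v,\cdot)$ are bounded by $1$ in absolute value.
- **A1.5** (Selection on unobservables) $|m_d(v,z_d)-m_d(v',z_d)|\le|v-v'|^\alpha$ for $v\ne v'$.

When $\alpha=0$, A1.5 follows from A1.1.

### 2.2 Designs and loss

**Designs.** A design is a joint law for $(Z^1,\dots,Z^n)$.

- It is *observational* if the $Z^i$ are i.i.d. with a density $f$ such that $0<\underline f\le f\le\bar f<\infty$.
- It is *independent* if the $Z^i$ are independent. Their laws are otherwise arbitrary and may depend on $i$ and $n$. This class contains all deterministic designs.

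**Loss.** Let $\mathcal I(M)$ be the smallest closed interval containing all values of the MTE in model $M$. The minimax risk of a design is

$$\mathcal R_n=\inf_{\hat\theta}\ \sup_{M\in\mathcal M_\alpha}\mathbb E_M\big[\operatorname{dist}(\hat\theta,\mathcal I(M))\big].$$

Every convex combination of MTEs lies in $\mathcal I(M)$. A lower bound on $\mathcal R_n$ therefore applies to all of them, including those with data-dependent weights.

**Targets.** The upper bounds hold for targets fixed in advance. Take a $C^2$ probability density $\phi$ on $\mathbb R$ supported in $[0.46,0.54]$, and put

$$\theta(z)=\int\phi(v)\,\mathrm{MTE}(v,z)\,dv.$$

Let $\theta_\circ=\theta(1/2,1/2)$, and let $\bar\theta$ be the average of $\theta(z)$ over $[1/3,2/3]^2$.

Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend at most on $\alpha,\phi,\underline f,\bar f$.

## 3 Minimax rates

### 3.1 Why there is no Wald ratio

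**The IV benchmark.** Suppose that $m_d$ does not depend on $z_d$. Then $\mathbb E[Y|Z]$ equals a constant plus $\int_0^{P(Z)}\mathrm{MTE}(v)\,dv$. By A1.2 and A1.3, $P\le0.46$ on $[0,0.02]\times[1/3,2/3]$ and $P\ge0.54$ on $[0.98,1]\times[1/3,2/3]$. The Wald ratio comparing these two regions is thus a convex combination of MTEs, and its denominator is at least $0.08$. In an observational design it is estimable at rate $n^{-1/2}$, even when $\alpha=0$.

**Semi-IVs.** Without full exclusion, the first stage and the reduced form do not even determine the sign of the effect. The next result concerns the general semi-IV model, without Assumption 1.

**Proposition 1.** *Let $P:[0,1]^2\to(0,1)$ be $C^1$ with positive partial derivatives, and let $r$ be any $C^1$ function on $[0,1]^2$. There is a semi-IV model with bounded outcomes, propensity score $P$ and $\mathbb E[Y|Z]=r(Z)$, in which $\mathrm{MTE}\ge1$ everywhere. There is another in which $\mathrm{MTE}\le-1$ everywhere.*

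*Proof.* Let $[\underline p,\bar p]$ be the range of $P$, write $\partial_0=\partial/\partial z_0$, and choose $B\ge0$ with $\partial_0r+B\ge\partial_0P$. Define the responses as follows.

- For $v\in[\underline p,\bar p]$, set $m_0=0$ and $m_1(P(z),z_1)=(\partial_0r(z)+B)/\partial_0P(z)$. Set $m_1=1$ at pairs $(v,z_1)$ not of this form.
- For $v>\bar p$, set $m_0=-Bz_0/(1-\bar p)$ and $m_1=1$.
- For $v<\underline p$, take $m_1$ constant in $v$ and such that $\int_0^{P(0,z_1)}m_1\,dv=r(0,z_1)$. Set $m_0=\inf m_1-1$.

Put $Y_d(z_d)=m_d(V,z_d)$. Then $\mathrm{MTE}\ge1$, and the two integrals in (1) equal $r(z)+Bz_0$ and $-Bz_0$. For the second model, apply the construction to $-r$ and change the sign of the outcomes. ∎

The semi-IV 2SLS of Bruneel-Zupanc (2023, Section 4.3) regresses $Y$ on $1,D,DZ_1,(1-D)Z_0$, with functions of $Z$ as instruments. Its population coefficients depend only on $P$, $r$ and the law of $Z$. No function of these coefficients is therefore a convex combination of MTEs throughout the general model. One has to use $DY$ and $(1-D)Y$ separately.

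### 3.2 Main result

**Theorem 1.** *Let $\alpha\in[0,1]$. Over the class $\mathcal M_\alpha$, the following hold for all large $n$.*

*(i) For every observational design, known or unknown,*
$$\mathcal R_n\asymp n^{-(1+\alpha)/(3+\alpha)}.$$
*An estimator of $\bar\theta$ that does not use $f$ attains this rate.*

*(ii) The infimum of $\mathcal R_n$ over all independent designs is of exact order*
$$\max\{n^{-(2+2\alpha)/(5+2\alpha)},\ n^{-1/2}\}.$$
*An estimator of $\theta_\circ$ attains this rate under a deterministic design.*

*(iii) There is a cluster-randomized design, drawn before any data are seen, and an estimator such that*
$$\sup_{M\in\mathcal M_0}\mathbb E_M\big[(\hat\theta-\theta_\circ)^2\big]\le C(\log n)^2/n.$$

*The lower bounds also hold for testing. Let $r_n$ be the rate in (i) or (ii). There is $\kappa>0$ such that, under any design of the corresponding class, every test between "$\mathrm{MTE}\ge\kappa r_n$ everywhere" and "$\mathrm{MTE}\le-\kappa r_n$ everywhere" has worst-case error probabilities summing to at least $1/2$.*

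**Discussion.** The least favorable models are close to IV models. Their outcomes are binary, and their MTE is constant across compliers. Their direct effects are linear, of order $r_n$, and confined to individuals whom the semi-IVs never move. Assuming a constant MTE among compliers, or a small fixed bound on the direct effects, would not improve the rates.

The lower bounds do use the fact that $P$ is only known to be Lipschitz. They do not apply to a correctly specified parametric first stage.

Each realization of the design in (iii) is deterministic and so is subject to (ii). The gain comes from the randomization itself. Members of a cluster share an assignment but no unobserved shock. I do not claim that the logarithm in (iii) is necessary.

## 4 Estimation

### 4.1 A central-difference estimator

Along a line where $Z_1$ is fixed, (1) gives $\int\phi\,m_1\,dv=\int\phi(P)\,d\,\mathbb E[DY|Z]$. Given estimates $\hat p_j$ of $P$ and $\hat g_j$ of $\mathbb E[DY|Z]$ at successive locations $j=0,\dots,K$, define

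$$\hat T=\frac12\sum_{j=1}^{K-1}\phi(\hat p_j)\,(\hat g_{j+1}-\hat g_{j-1}). \tag{2}$$

No term multiplies two estimates from the same location.

**Lemma 1.** *Let $\Gamma$ be a primitive of a function $m$ on $[0,1]$ with $|m|\le1$ and $|m(v)-m(v')|\le|v-v'|^\alpha$. Let $(\hat p_j,\hat g_j)\in[0,1]^2$ be independent across $j$, with means $(p_j,g_j)$ and variances at most $1/\nu$. Suppose that*
$$p_0\le0.46,\quad p_K\ge0.54,\quad|p_{j+1}-p_j|\le C/K,\quad|g_j-\Gamma(p_j)|\le CK^{-1-\alpha}.$$
*Let $T$ be (2) evaluated at the means. Then*
$$\Big|T-\int\phi\,m\Big|\le CK^{-1-\alpha},\qquad|\mathbb E\hat T-T|\le\frac C\nu,\qquad\operatorname{Var}\hat T\le C\Big(\frac1{K\nu}+\frac K{\nu^2}\Big).$$

*Proof.* Since $\phi(p_0)=\phi(p_K)=0$, $T$ is the trapezoid sum

$$T=\sum_{j=0}^{K-1}\bar\phi_j\,(g_{j+1}-g_j),\qquad\bar\phi_j=\tfrac12\big(\phi(p_j)+\phi(p_{j+1})\big).$$

Each $g_j$ has a coefficient of order $1/K$, so replacing every $g_j$ by $\Gamma(p_j)$ changes $T$ by $O(K^{-1-\alpha})$. The remaining error is $\sum_j\int_{p_j}^{p_{j+1}}(\bar\phi_j-\phi(v))\,m(v)\,dv$. Split $m(v)$ into $m(p_j)$ and $m(v)-m(p_j)$. The two parts contribute $O(K^{-3})$ and $O(K^{-2-\alpha})$ to each integral. This proves the first bound.

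Taylor's formula gives $|\mathbb E\phi(\hat p_j)-\phi(p_j)|\le C/\nu$. The second bound follows from independence and $\sum_j|g_{j+1}-g_{j-1}|\le C$.

For the variance, put $\hat F_j=\phi(\hat p_j)$ for $1\le j<K$ and $\hat F_j=0$ otherwise. Replacing pair $j$ by an independent copy changes $\hat T$ by

$$\tfrac12(\hat F_j'-\hat F_j)(\hat g_{j+1}-\hat g_{j-1})+\tfrac12(\hat g_j'-\hat g_j)(\hat F_{j-1}-\hat F_{j+1}),$$

where the first term is absent for $j=0,K$. In each product the two factors are independent, with second moments $O(1/\nu)$ and $O(K^{-2}+1/\nu)$. The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes, which gives the third bound. ∎

Along a line where $Z_0$ is fixed, the same statistic applied to $(1-D)Y$ estimates $-\int\phi\,m_0\,dv$. The sum of the two statistics estimates a treatment effect.

### 4.2 Observational designs

Divide the square into $K^2$ equal cells, with $K\ge100$ a multiple of $3$. Consider a row of cells whose center $z_1=t$ lies in $[1/3,2/3]$. Split each of its cells at $z_1=t$ and average within each half. Combine the two averages with the convex weights that make the weighted mean of $Z_1$ equal to $t$. Applied to $D$ and $DY$, this gives $(\hat p_j,\hat g_j)$.

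Compute (2) for each of these $K/3$ rows and average the results. Do the same for columns, with $(1-D)Y$. Let $\hat\theta$ be the sum of the two averages, or $0$ if some half-cell is empty.

*Proof of the upper bound in (i).* Put $\nu=\underline fn/(4K^2)$. By Chernoff's bound, every half-cell has at least $\nu$ observations, except with probability $CK^2e^{-\nu/4}$. Since $|\hat\theta|\le CK$, the exceptional event is negligible for the $K$ chosen below. Condition on assignments outside it.

The variances of $\hat p_j$ and $\hat g_j$ are then at most $1/\nu$, and A1.2 and A1.3 give the conditions of Lemma 1 on the $p_j$. Let $G(p,z_1)=\int_0^pm_1(v,z_1)\,dv$. By A1.4 and A1.5, for $z$ in cell $j$,

$$G(P(z),z_1)=G(p_j,t)+m_1(p_j,t)\,(P(z)-p_j)+\partial_{z_1}G(p_j,t)\,(z_1-t)+O(K^{-1-\alpha}).$$

Both linear terms have weighted mean zero. Lemma 1 therefore applies to each row, with $\Gamma=G(\cdot,t)$. The rows are conditionally independent, and replacing the average over their centers by an integral costs $O(K^{-2})$ by A1.4. Columns are treated in the same way. Hence

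$$\mathbb E(\hat\theta-\bar\theta)^2\le C\big(K^{-2-2\alpha}+n^{-1}+K^4n^{-2}\big).$$

Take $K\asymp n^{1/(3+\alpha)}$. ∎

### 4.3 A deterministic design

Use only the two *arms* $\{z_1=1/2\}$ and $\{z_0=1/2\}$. Assign $\nu=\lfloor n/(2K+2)\rfloor$ individuals to each of the points $(j/K,1/2)$, and as many to each of the points $(1/2,j/K)$. Let $\hat\theta$ be the sum of the two statistics (2), computed from sample means.

*Proof of the upper bound in (ii).* Lemma 1 applies with $g_j=\Gamma(p_j)$ and gives

$$\mathbb E(\hat\theta-\theta_\circ)^2\le C\big(K^{-2-2\alpha}+n^{-1}+K^3n^{-2}\big).$$

Take $K\asymp n^{2/(5+2\alpha)}$. ∎

### 4.4 A cluster-randomized design

Fix an arm, and let $T_l$ be its population trapezoid sum with $K=2^l$. For one of the $2^l$ grid intervals $I$, index its left end, midpoint and right end by $1,2,3$, and write $F=\phi(P)$. Then $T_{l+1}-T_l=\sum_I\Delta_I$, where

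$$\begin{aligned}2\Delta_I&=(F_2-F_1)(g_3-g_2)-(F_3-F_2)(g_2-g_1)\\&=F_1(g_2-g_3)+F_2(g_3-g_1)+F_3(g_1-g_2).\end{aligned} \tag{3}$$

Let $2^{l_0}\asymp n^{1/3}$, and let $L$ be the largest integer with $12L4^L\le n$.

1. Use half of the sample for the design of Section 4.3 with $K=2^{l_0}$. This gives $\hat T_{l_0}$ on each arm.
2. For each arm and each level $l_0\le l<L$, draw $n_l=\lfloor n/(12L4^l)\rfloor$ intervals independently and uniformly. For each draw, assign a fresh cluster of $4^l$ individuals to each of its three points. This uses at most $n/2$ individuals in total.
3. Compute $\hat\Delta_I$ by inserting cluster means in (3). Estimate $T_{l+1}-T_l$ by $2^l$ times the average of the $\hat\Delta_I$. Add these estimates to $\hat T_{l_0}$, and sum over the two arms.

*Proof of (iii).* In the first line of (3), each estimated difference has fourth moment $O(2^{-4l})$. Hence $\mathbb E\hat\Delta_I^2\le C2^{-4l}$, and the level-$l$ estimate has variance at most $C/(4^ln_l)\le CL/n$.

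In the second line of (3), each product involves different clusters. Hence $|\mathbb E[\hat\Delta_I|I]-\Delta_I|\le C4^{-l}2^{-l}$, and the level-$l$ estimate has bias $O(4^{-l})$.

The levels are independent, so their total variance is $O(L^2/n)$. Their total bias is $O(n^{-2/3})$. By Lemma 1, $\hat T_{l_0}$ estimates $T_{l_0}$ with mean squared error $O(1/n)$, and $|T_L-\int\phi\,m|\le C2^{-L}\le C\sqrt{L/n}$. Since $L\asymp\log n$, the result follows. ∎

## 5 Lower bounds

I construct two priors on $\mathcal M_\alpha$, one with positive MTEs and one with negative MTEs, whose induced laws $Q^+$ and $Q^-$ for the data are close. Write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

If $H^2(Q^+,Q^-)\le1/4$, the total variation distance is at most $1/2$, which gives the testing statement of Theorem 1. Any estimator then fails to have the correct sign with probability at least $1/4$ in some model of the priors. This gives the bound on $\mathcal R_n$.

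### 5.1 Two tools

**Distance between mixtures.** Mixtures with equal means can only be distinguished through pairs of observations that share a latent variable. The following lemma quantifies this and is proved in the Appendix.

**Lemma 2.** *Let $\zeta=(\zeta_c)$ be finitely many independent random variables. Each index $c$ has a set $I_c\subset\{1,\dots,n\}$ and one of at most eight colors, and sets of the same color are disjoint. Let $q_i(\cdot|\zeta)$ and $q_i'(\cdot|\zeta)$ be probability vectors on four points that depend only on those $\zeta_c$ with $i\in I_c$. Suppose that, coordinatewise,*
$$q_i,q_i'\ge1/10,\qquad|q_i-q_i'|\le1/20,\qquad\mathbb Eq_i=\mathbb Eq_i'.$$
*Suppose also that changing $\zeta_c$ alone changes $q_i$ and $q_i'$ by at most $\varepsilon_{ic}$, and changes $q_i-q_i'$ by at most $\delta_{ic}$. Then*
$$H^2\Big(\mathbb E\bigotimes_iq_i,\ \mathbb E\bigotimes_iq_i'\Big)\le C\sum_c\Big(\sum_{i\in I_c}\varepsilon_{ic}^2\Big)\Big(\sum_{i\in I_c}\delta_{ic}^2\Big).$$

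**Models with opposite effects.** For a slope $\vartheta\in[0.9,1.1]$, define

$$\ell_0=\tfrac\vartheta4\big(z_0-\tfrac12\big),\qquad\ell_1=\tfrac14\big(z_1-\tfrac12\big),\qquad p_\vartheta(z)=\tfrac12+\ell_0+\ell_1,\qquad s(z)=\ell_0-\ell_1.$$

Thus $p_\vartheta\in[0.23,0.77]$ is a linear propensity score, and $s$ measures position along its level sets. Let $h>0$ be small and put $\lambda=\epsilon h^{1+\alpha}$, where $\epsilon$ is a small absolute constant.

**Lemma 3.** *Let $0<\eta\le1$. Let $\Omega:\mathbb R\to\mathbb R$ be such that $|\Omega|$, $|\Omega'|$ and the Lipschitz constant of $\Omega'$ are at most $30$. Suppose that $|P-p_\vartheta|\le15h$ and that $P-p_\vartheta$ is $1/10$-Lipschitz in each argument. Put*
$$e(z)=\Omega\big(P(z)/h\big)+\eta s(z).$$
*For small $h$, there are models $M^\pm\in\mathcal M_\alpha$ with binary outcomes and propensity score $P$ such that $\pm\mathrm{MTE}\ge2\eta\lambda$ everywhere and*

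$$\begin{aligned}\Pr(D=1,Y=1|z)&=\tfrac12P\pm\lambda\big[e+\eta(P-p_\vartheta)\big],\\ \Pr(D=0,Y=1|z)&=\tfrac12(1-P)\pm\lambda\big[-e+\eta(P-p_\vartheta)\big].\end{aligned} \tag{4}$$

*Proof.* Fix Lipschitz densities $\chi_1$ and $\chi_0$ supported in $[0,0.2]$ and $[0.8,1]$. Put

$$b_1=\Omega(0)-\tfrac\eta2-2\eta\ell_1,\qquad b_0=-\Omega(1/h)+\tfrac\eta2-2\eta\ell_0.$$

Then $b_d$ depends only on $z_d$, and $|b_d|\le31$. Define

$$\begin{aligned}m_1(v,z_1)&=\tfrac12\pm\lambda\big[h^{-1}\Omega'(v/h)+\eta+b_1\chi_1(v)+31\chi_0(v)\big],\\ m_0(v,z_0)&=\tfrac12\pm\lambda\big[h^{-1}\Omega'(v/h)-\eta-31\chi_1(v)+b_0\chi_0(v)\big].\end{aligned}$$

Subtracting gives $\pm\mathrm{MTE}\ge2\eta\lambda$. Since $P\in[0.2,0.8]$, integrating as in (1) gives (4).

The oscillating term is bounded by $30\epsilon$. Between $v$ and $v'$ it changes by at most $60\epsilon h^\alpha\min\{1,|v-v'|/h\}\le60\epsilon|v-v'|^\alpha$. The other nonconstant terms have size and Lipschitz constant $O(\lambda)$, and are affine in $z_d$. So $m_d\in[0,1]$, and A1.4 and A1.5 hold, when $\epsilon$ is small.

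The slopes of $p_\vartheta$ lie in $[0.225,0.275]$, which gives A1.2. At the points in A1.3, $p_\vartheta\le0.43$ or $p_\vartheta\ge0.57$, which gives A1.3. Finally, set $Y_d(z_d)=1\{U\le m_d(V,z_d)\}$ for an independent uniform $U$. ∎

Write $q^\pm(z)$ for the law of $(D,Y)$ given $Z=z$ in $M^\pm$. It remains to draw $(P,\Omega)$ at random so that

$$\mathbb EP(z)=p_\vartheta(z)\quad\text{and}\quad\mathbb Ee(z)=0\qquad\text{for every }z. \tag{5}$$

By (4), this makes $\mathbb Eq^+=\mathbb Eq^-$. The numerical conditions of Lemma 2 hold for small $h$, because each coordinate of $q^\pm$ is within $O(h)$ of $p_\vartheta/2$ or $(1-p_\vartheta)/2$. I apply that lemma conditionally on the assignments. The unconditional $H^2$ is the expectation of the conditional one.

### 5.2 Observational designs

*Proof of the lower bound in (i).* Take $\vartheta=1$, $\eta=1/100$ and $\Omega=\sin$. Let $\psi(t)=\min\{1,(2-2|t|)_+\}$ and, for $c\in\mathbb Z^2$,

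$$\psi_c(z)=\psi\Big(\frac{z_0}{1000h}-c_0\Big)\,\psi\Big(\frac{z_1}{1000h}-c_1\Big).$$

At each $z$, at most four of these functions are positive, and at least one equals $1$. Draw the $\zeta_c$ independently and uniformly on $[-\pi,\pi]$, and put

$$X(z)=p_\vartheta(z)/h+\sum_c\zeta_c\psi_c(z).$$

Then $X(z)$ has mean $p_\vartheta(z)/h$ and is uniform modulo $2\pi$.

Let $J(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\sin(x+a\cos x)\,dx$. We have $J(0)=0$ and, for $|a|\le1$,

$$J'(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^2x\,\cos(a\cos x)\,dx>\frac14.$$

Define $a(z)$ by $J(a(z))=-\eta s(z)$. This function is bounded by $\eta$ and is $\eta$-Lipschitz in each argument. Set

$$P(z)=h\big(X(z)+a(z)\cos X(z)\big).$$

Then (5) holds. Moreover $|P-p_\vartheta|\le(4\pi+1)h$, and the Lipschitz constant of $P-p_\vartheta$ in each argument is at most $8\pi/1000+2\eta<1/10$. Lemma 3 thus applies to every draw.

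Use Lemma 2 with $I_c=\{i:\psi_c(Z^i)>0\}$, colored by $c$ modulo $2$. By (4), we may take $\varepsilon_{ic}=Ch$ and $\delta_{ic}=C\lambda$. Therefore

$$H^2(Q^+,Q^-)\le Ch^{4+2\alpha}\,\mathbb E\sum_c|I_c|^2\le Ch^{4+2\alpha}\big(n+\bar fn^2h^2\big).$$

This is at most $1/4$ for large $n$ if $h$ is a small multiple of $n^{-1/(3+\alpha)}$. The separation $2\eta\lambda$ then has the order claimed. ∎

### 5.3 All independent designs

The preceding prior is detected by designs that concentrate their observations. The next one is tailored to the design. It leaves the first stage nearly linear wherever the observations with a given propensity score are close together. A suitable slope then ensures that few distant observations have similar propensity scores.

*Proof of the lower bound in (ii).* The bound $n^{-1/2}$ follows from two models with binary outcomes, $P=p_1$, $m_0=1/2$ and $m_1=1/2\pm\kappa n^{-1/2}$. For these, $H^2\le C\kappa^2$. For the other bound, let $\mu$ be the average of the laws of $Z^1,\dots,Z^n$, and put $w(x)=1/\cosh x$.

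**Step 1: the slope.** For every $u\in[-1,1]^2$,

$$\int_{0.9}^{1.1}w\Big(\frac{\vartheta u_0+u_1}{4h}\Big)|u|^2\,d\vartheta\le Ch.$$

Indeed, if $u\neq0$ and $|u_1|\le2|u_0|$, the integral is at most $(4\pi h/|u_0|)\cdot5u_0^2$. Otherwise $|\vartheta u_0+u_1|\ge0.4|u|$, and the integrand is at most $2|u|^2e^{-|u|/(10h)}\le Ch^2$. By Fubini's theorem, we can fix $\vartheta$ such that, with $x(z)=p_\vartheta(z)/h$,

$$\iint w\big(x(z)-x(z')\big)\,|z-z'|^2\,d\mu(z)\,d\mu(z')\le Ch. \tag{6}$$

**Step 2: the center of the design on each level set.** Define

$$\Lambda(x)=\int w(x-x(z'))\,d\mu(z'),\qquad S(x)=\frac1{\Lambda(x)}\int w(x-x(z'))\,s(z')\,d\mu(z').$$

Since $|w'|,|w''|\le w$ and $|s|\le1$, we have $|S|\le1$, $|S'|\le2$ and $|S''|\le6$. Put $R(z)=|s(z)-S(x(z))|\le2$. Jensen's inequality, the bound $|s(z)-s(z')|\le|z-z'|$ and (6) give

$$\int\Lambda(x(z))\,R(z)^2\,d\mu(z)\le Ch. \tag{7}$$

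**Step 3: the prior.** Let $\gamma(x)=\cos^2(\pi x/2)\,1\{|x|\le1\}$ and $\gamma_c(x)=\gamma(x-c/2)$ for $c\in\mathbb Z$. Draw independent uniform signs $\zeta_c$, and put

$$W=\sum_c\zeta_c\gamma_c,\qquad\Omega=W-\eta S,$$

where $\eta$ is a small absolute constant. This $\Omega$ satisfies the bounds in Lemma 3. For every $x$, we have $\mathbb EW(x)=0$, $|W'(x)|\le2\pi$ and $\mathbb EW'(x)^2=\sum_c\gamma_c'(x)^2=\pi^2/2$.

Writing $x=x(z)$, define

$$\Phi(z,a)=\mathbb E\,\Omega\big(x+aW'(x)\big)+\eta s(z),\qquad|a|\le2\eta.$$

Then $|\Phi(z,0)|=\eta R(z)$ and $\partial_a\Phi\ge\pi^2/2-C\eta\ge1$. So $\Phi(z,\cdot)$ has a unique zero $a(z)$, and $|a(z)|\le\eta R(z)$. Set

$$P(z)=h\big(x+a(z)W'(x)\big).$$

This gives (5). For small $\eta$, it also gives $|P-p_\vartheta|\le h$.

To check the Lipschitz condition, write

$$\mathbb EW\big(x+aW'(x)\big)=\int_0^a\mathbb E\big[W'(x+tW'(x))\,W'(x)\big]\,dt.$$

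This is $C\eta$-Lipschitz in $x$, as is the term of $\Phi$ involving $\eta S$. Hence $\Phi(\cdot,a)$ is $(C\eta/h)$-Lipschitz in $z$. So is $a(\cdot)$, because $\partial_a\Phi\ge1$. It follows that $P-p_\vartheta=ha(z)W'(x)$ is $C\eta$-Lipschitz. Lemma 3 thus applies to every draw when $\eta$ is small.

**Step 4: the distance.** The bound on $a$ gives $e(z)=W(x)+O(R(z))$. By (4) and (5), we can therefore write

$$q^\pm(z)=\bar q(z)+\sum_c\zeta_c\big(A_c(z)\pm B_c(z)\big)\pm\rho(z,\zeta),$$

where $\bar q,A_c,B_c$ are nonrandom, $\mathbb E\rho=0$, and

$$|A_c|\le ChR,\qquad|B_c|\le C\lambda,\qquad|\rho|\le C\lambda R.$$

Here $A_c$ comes from the first stage and $B_c$ from $\lambda W(x)$. The sign $\zeta_c$ matters only on the strip $\mathcal B_c=\{z:|x(z)-c/2|<2\}$. Let $I_c=\{i:Z^i\in\mathcal B_c\}$, colored by $c$ modulo $8$. Given the assignments, put

$$\mathsf a_c=h^2\sum_{i\in I_c}R(Z^i)^2,\qquad\mathsf b_c=\lambda^2|I_c|.$$

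In $q^-$, replace $\zeta_c$ by $-\zeta_c$ whenever $\mathsf a_c<\mathsf b_c$, and call the new vector of signs $\zeta'$. This leaves the mixture unchanged. It gives

$$q^+-q^-=2\sum_{c:\,\mathsf a_c<\mathsf b_c}\zeta_cA_c+2\sum_{c:\,\mathsf a_c\ge\mathsf b_c}\zeta_cB_c+\rho(z,\zeta)+\rho(z,\zeta').$$

Since $\lambda\le h$ and $R\le2$, we have $\lambda^2\sum_{i\in I_c}R(Z^i)^2\le4\min(\mathsf a_c,\mathsf b_c)$. Lemma 2 therefore applies with

$$\sum_{i\in I_c}\varepsilon_{ic}^2\le C\max(\mathsf a_c,\mathsf b_c),\qquad\sum_{i\in I_c}\delta_{ic}^2\le C\min(\mathsf a_c,\mathsf b_c).$$

It bounds the conditional $H^2$ by $C\sum_c\mathsf a_c\mathsf b_c$.

Now use the independence of the assignments:

$$\mathbb E\Big[|I_c|\sum_{i\in I_c}R(Z^i)^2\Big]\le\big(n+n^2\mu(\mathcal B_c)\big)\int_{\mathcal B_c}R^2\,d\mu.$$

For $z\in\mathcal B_c$ we have $\mu(\mathcal B_c)\le\cosh(4)\,\Lambda(x(z))$, and each $z$ lies in at most eight strips. Summing over $c$ and using (7),

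$$H^2(Q^+,Q^-)\le Ch^{4+2\alpha}\big(n+n^2h\big).$$

No constant depends on the design. The bound is at most $1/4$ for large $n$ if $h$ is a small multiple of $n^{-2/(5+2\alpha)}$. Then $2\eta\lambda\asymp n^{-(2+2\alpha)/(5+2\alpha)}$, which completes the proof of Theorem 1. ∎

## 6 Conclusion

Semi-IVs identify treatment effects by matching two flows of compliers, and the match has to be estimated. Under Assumption 1, this slows the estimation of every convex combination of MTEs unless the marginal treatment responses are smooth enough. The threshold is $\alpha=1$ for observational designs and $\alpha=1/2$ for the best independent design. An experimenter who assigns treatment-specific transfers or prices can do without this smoothness. Randomizing them over clusters of several sizes recovers the rate of a Wald ratio up to a logarithm.

## References

Aronow, P. M., and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

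Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity* 31 (2015).

Bickel, P. J., and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Birgé, L., and P. Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23.

Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Bruneel-Zupanc, C. (2023). Don't (fully) exclude me, it's not necessary! Causal inference with semi-IVs. arXiv:2303.12667, revised version.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Heckman, J. J., and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.

Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. *Journal of Complexity* 14.

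Imbens, G. W., and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* 15.

Kennedy, E. H., S. Lorch, and D. S. Small (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. *Journal of the Royal Statistical Society B* 81.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Shen, Y., C. Gao, D. Witten, and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. *Econometrica* 70.

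Zeng, Z., et al. (2025). Nonparametric estimation of local treatment effects with continuous instruments. arXiv:2504.03063.

## Appendix: Proof of Lemma 2

I use three standard facts: $H$ is a metric, $H^2$ is jointly convex, and $H^2$ is subadditive over products.

**One latent variable.** Suppose first that $q_i,q_i'\ge1/20$ depend on a single variable $\zeta$ and have a common mean $\bar q_i$. Suppose that both are within $\varepsilon_i$ of $\bar q_i$ and within $\delta_i$ of each other. Put $\mathsf e=\sum_i\varepsilon_i^2$ and $\mathsf d=\sum_i\delta_i^2$. I claim that the two mixtures satisfy

$$H^2\le C\,\mathsf e\,\mathsf d. \tag{8}$$

Convexity and subadditivity give $H^2\le C\mathsf d$, which proves (8) when $\mathsf e\ge1$.

Let $\mathsf e<1$. Put $u_i=q_i/\bar q_i-1$ and $u_i'=q_i'/\bar q_i-1$. The densities of the mixtures with respect to $\bar Q=\bigotimes_i\bar q_i$ are

$$\mathcal L=\mathbb E_\zeta\prod_i(1+u_i),\qquad\mathcal L'=\mathbb E_\zeta\prod_i(1+u_i').$$

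Since $1+u_i\ge1/20$, we have $\log(1+u_i)\ge u_i-200u_i^2$. Also $|u_i|\le20\varepsilon_i$, and $\mathbb E_\zeta u_i=0$ at every sample point. Jensen's inequality then gives $\mathcal L\ge e^{-C\mathsf e}$. Hence

$$H^2\le\int\frac{(\mathcal L-\mathcal L')^2}{\mathcal L}\,d\bar Q\le C\int(\mathcal L-\mathcal L')^2\,d\bar Q.$$

Expand the products over subsets $\mathcal S$ of observations:

$$\mathcal L-\mathcal L'=\sum_{|\mathcal S|\ge2}\mathbb E_\zeta\Big[\prod_{i\in\mathcal S}u_i-\prod_{i\in\mathcal S}u_i'\Big].$$

Subsets of size zero or one contribute nothing. The remaining terms are orthogonal in $L^2(\bar Q)$, since each has mean zero in every observation it involves. By telescoping, the term for $\mathcal S$ is at most $20^{|\mathcal S|}\sum_{i\in\mathcal S}\delta_i\prod_{j\in\mathcal S\setminus\{i\}}\varepsilon_j$ in absolute value. The Cauchy–Schwarz inequality gives

$$\int(\mathcal L-\mathcal L')^2\,d\bar Q\le\sum_{k\ge2}400^k\,k\,\mathsf d\,\frac{\mathsf e^{k-1}}{(k-1)!}\le C\,\mathsf e\,\mathsf d.$$

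This proves (8).

**Several colors.** For $k=0,\dots,8$, define

$$q_i^{(k)}=q_i+\mathbb E\big[q_i'-q_i\,\big|\,\zeta_c\text{ of colors }1,\dots,k\big].$$

These are probability vectors with coordinates at least $1/20$. They satisfy $q_i^{(0)}=q_i$ and $q_i^{(8)}=q_i'$. Let $Q^{(k)}$ be the corresponding mixtures.

The increment $q_i^{(k)}-q_i^{(k-1)}$ vanishes unless $i\in I_c$ for some $c$ of color $k$, and that $c$ is unique. In this case the increment is bounded by $\delta_{ic}$ and has mean zero over $\zeta_c$. Moreover, $q_i^{(k)}$ and $q_i^{(k-1)}$ each vary by at most $3\varepsilon_{ic}$ with $\zeta_c$.

Condition on the variables of all other colors. Both mixtures then factor over the sets $I_c$ of color $k$, with an identical factor for the remaining observations. Applying (8) to each set, and then subadditivity and convexity, gives

$$H^2\big(Q^{(k)},Q^{(k-1)}\big)\le C\sum_{c\text{ of color }k}\Big(\sum_{i\in I_c}\varepsilon_{ic}^2\Big)\Big(\sum_{i\in I_c}\delta_{ic}^2\Big).$$

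The triangle inequality over the eight colors completes the proof. ∎
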